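# Threshold Dependence of Unbiased Reconstruction Robustness: A Characterization of the Maximum Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased Reconstruction Robustness (U-ReRo) measures how much more often an attack reconstructs a participant than a non-participant. A reconstruction counts as successful when its error is at most a threshold $\eta$.

For the earlier metric ReRo, a guarantee at one threshold covers every more accurate reconstruction. The correction term of U-ReRo destroys this monotonicity. We ask what a U-ReRo guarantee at one threshold says about another.

We answer this question for every norm on $\mathbb R^d$ and every pair of distinct positive thresholds. The guarantee transfers, uniformly over priors and mechanisms, if and only if the norm is the maximum norm in some basis. In that case an advantage $\gamma$ becomes $\gamma^{1/2-o(1)}$ at smaller thresholds, and the exponent $1/2$ is optimal in every dimension. For every other norm, transfer fails already for one-bit differentially private mechanisms. For Euclidean error, the advantage can approach $1/2$ at one threshold while being negligible outside an arbitrarily small window around it, and $1/2$ is optimal. Nevertheless, a Euclidean guarantee always transfers to perfect reconstruction, uniformly in the dimension.

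## Keywords

Differential Privacy, Reconstruction Attacks, Attack Advantage, Discrepancy, Convex Bodies

## 1 Introduction

Bounds on concrete attacks are a common way to explain what Differential Privacy (DP) provides. Balle et al. [1] introduced Reconstruction Robustness (ReRo), which bounds the probability of recovering a record with error at most $\eta$. Guerra-Balboa, Sauer and Strufe [8] observed that this probability also credits the adversary for knowledge about the population. Their metric, U-ReRo, subtracts the probability that the same guess fits an independent record.

Both metrics require a choice of $\eta$, and this choice is rarely canonical. For ReRo it is harmless in one direction: an adversary who cannot reconstruct a record coarsely cannot reconstruct it finely. It is tempting to read a U-ReRo guarantee in the same way. However, U-ReRo is a difference of two probabilities, and both decrease when the threshold does. This leads to our question.

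> *If no attack has a noticeable advantage at threshold $\eta$, can some attack have a noticeable advantage at another threshold, in particular a stricter one?*

The question matters when the population baseline is large, which is the situation U-ReRo was designed for. The answer depends on the shape of the set of acceptable errors, and only one shape works.

Our contributions are the following:

- We prove that U-ReRo transfers between two distinct positive thresholds exactly when the unit ball of the error norm is a parallelotope (Theorem 4.3). For all other norms we obtain one-bit $\varepsilon$-DP counterexamples, for every $\varepsilon>0$ (Theorem 6.1).
- For the maximum norm, we determine the exponent of the loss at stricter thresholds. It is $1/2$ in every dimension. On the line, our bounds for perfect reconstruction match asymptotically up to a factor $\sqrt2$ (Section 5).
- For Euclidean error, we determine the largest advantage that an isolated threshold can conceal. We also show that protection against perfect reconstruction is always inherited (Section 7).

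The main body contains the statements and the ideas behind them. Complete proofs are in Appendix A.

## 2 Related Work

Reconstruction bounds under DP were given in [1] and sharpened by Hayes et al. [9] and Kulynych et al. [10]. Recent work treats ball-restricted adjacency [12] and lower bounds on the mean squared error [4]. Comparison with a fresh record goes back to the advantages of Yeom et al. [18], and it underlies both U-ReRo and Narcissus resiliency [5]. A follow-up to [8] extends U-ReRo to auxiliary knowledge and applies it to calibration and auditing [7]. This literature derives attack bounds from a privacy parameter or from a given mechanism. We know of no result that derives the advantage at one threshold from the advantage at another, beyond the elementary inequality (2) below.

The closest mathematical work asks what the translates of one set reveal about a measure. Sapogov proved a uniqueness theorem of this kind and studied its stability [14]. Ungar [17] showed that uniqueness fails on the sphere for exceptional radii. In discrepancy theory, Montgomery [13] and Bilyk et al. [3] ask whether one or two radii suffice to detect the irregularity of a point set. There the reference measure is uniform, whereas our bounds must hold for every prior. Moreover, an advantage controls deviations of only one sign. We did not have the full texts of [7] and [14].

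Our proofs adapt several known ideas: range trees [2], mixed differences as in sparse grids [16], the energy argument behind Landau–Kolmogorov inequalities, and kernel distances between measures [6]. For polytopes, the iterated jumps in Section 6 are versions of the flag measures associated with Hadwiger's invariants; see Lev and Liu [11].

## 3 Background

This section fixes the setting. Table 1 collects the notation.

| Notation | Meaning |
|---|---|
| $K$ | Closed unit ball of the error norm |
| $B(c,\eta)$ | Closed ball with center $c$ and radius $\eta$ |
| $\pi$, $\pi_\theta$ | Prior of the target, and posterior given the output $\theta$ |
| $\nu_\theta$ | The signed measure $\pi_\theta-\pi$ |
| $\kappa_\eta$ | Oblivious success, $\sup_c\pi(B(c,\eta))$ |
| $U(\eta)$ | Largest advantage at threshold $\eta$ |
| $\omega_t$ | Transfer function (Definition 4.2) |

**Table 1: Notation.**

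### 3.1 Differential Privacy and Informed Adversaries

A mechanism $\mathcal M$ is $\varepsilon$-DP if replacing one record changes the probability of every event by a factor of at most $e^\varepsilon$. An informed adversary [1] knows the records $D_-$ other than the target $Z\sim\pi$, observes $\theta\sim\mathcal M(D_-\cup\{Z\})$, and outputs a guess $A(\theta)$.

Unless stated otherwise, records and guesses range over $\mathbb R^d$, the error is a norm, and $\pi$ is any Borel probability measure. We fix $D_-$, since our upper bounds apply to each $D_-$ separately. Our examples act on one record. They extend to any dataset size by processing the records independently.

### 3.2 Unbiased Reconstruction Robustness

*Definition 3.1 (U-ReRo [8]).* Let $Z'\sim\pi$ be independent of $(Z,\theta)$, and let

$$U(\eta)=\sup_A\Big(\Pr[\|Z-A(\theta)\|\le\eta]-\Pr[\|Z'-A(\theta)\|\le\eta]\Big).$$

The mechanism is $(\eta,\gamma)$-U-ReRo if $U(\eta)\le\gamma$ for every $D_-$.

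Randomized attacks do not increase the supremum, because the seed can be fixed. Conditioning on $\theta$ gives

$$U(\eta)=\sup_A\mathbb E\,\nu_\theta\big(B(A(\theta),\eta)\big),\qquad \nu_\theta\ge-\pi,\qquad \mathbb E\,\nu_\theta=0. \tag{1}$$

## 4 U-ReRo Bounds across Thresholds

Two tools are available from earlier work. The first is [8, Theorem 7.2]: an $\varepsilon$-DP mechanism satisfies $U(\eta)\le\min\{\kappa_\eta(e^\varepsilon-1),\tanh(\varepsilon/2)\}$. This bound is monotone in $\eta$, but it cannot use the information that the actual advantage is smaller.

The second is the monotonicity of ReRo. At threshold $\eta$, every attack succeeds with probability at most $U(\eta)+\kappa_\eta$. Hence

$$U(\eta')\le U(\eta)+\kappa_\eta\qquad(\eta'\le\eta). \tag{2}$$

This puts back the baseline that U-ReRo removes. For general error functions, nothing better is possible.

*Example 4.1.* Let $Z$ be uniform on the domain $\{0,1\}^d$, with $d$ odd and Hamming error. Release the unordered pair consisting of $Z$ and its complement. A ball of radius $\eta=(d-1)/2$ contains exactly one member of each complementary pair, so $U(\eta)=0$ and $\kappa_\eta=1/2$. Yet guessing a member of the released pair gives $U(0)=1/2-2^{-d}$.

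To ask when the term $\kappa_\eta$ can be removed, we introduce the following function.

*Definition 4.2 (Transfer Function).* For a norm and a ratio $t\ge0$, let

$$\omega_t(\gamma)=\sup\{U(t\eta):U(\eta)\le\gamma\},$$

where the supremum is over all priors and mechanisms. By scaling, it does not depend on $\eta>0$. We say that U-ReRo *transfers at ratio $t$* if $\omega_t(\gamma)\to0$ as $\gamma\to0$.

**Theorem 4.3 (Characterization).** *Let $t>0$ and $t\ne1$. U-ReRo transfers at ratio $t$ if and only if $K$ is a parallelotope, that is, an invertible linear image of $[-1,1]^d$.*

Since $\omega_t$ is invariant under linear changes of coordinates, this follows from Theorems 5.1 and 6.1. Among the $\ell_p$ norms with $d\ge2$, transfer therefore holds only for $p=\infty$ and for $(p,d)=(1,2)$. Table 2 gives an overview.

| Error | Ratio | Earlier bound | Our result |
|---|---|---|---|
| Absolute value, $d=1$ | $0\le t<1$ | $\gamma+\kappa_\eta$ | $2\sqrt\gamma+2\gamma$, optimal order |
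| Maximum norm | $0\le t<1$ | $\gamma+\kappa_\eta$ | $\gamma^{1/2-o(1)}$, optimal exponent |
| $K$ not a parallelotope | $0<t<1$ | $\gamma+\kappa_\eta$ | No bound vanishing with $\gamma$ |
| Euclidean | $t=0$ | $\gamma+\kappa_\eta$ | $\sqrt{2\gamma+1/d}$, and transfer uniform in $d$ |

**Table 2: Bounds on $U(t\eta)$ when $U(\eta)\le\gamma$.**

## 5 Transfer Bounds for the Maximum Norm

In the maximum norm, a reconstruction succeeds when every attribute is within tolerance.

**Theorem 5.1 (Square-Root Transfer).** *For the maximum norm on $\mathbb R^d$ and every $t\ge0$, there is $C=C(d,t)$ such that, for $0<\gamma\le1/16$,*

$$\omega_t(\gamma)\le\sqrt\gamma\,\exp\Big(C\sqrt{\ln(1/\gamma)\,\ln\ln(1/\gamma)}\Big).$$

The proof uses one identity. The difference between a short interval and an integer translate of it is a signed sum of unit intervals. So if unit intervals carry little advantage, an excess on a short interval must recur on many translates, and there is only so much probability mass. In higher dimensions we apply this to blocks of translates of many shapes, which keeps the exponent independent of $d$.

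On the line, a direct argument gives explicit constants.

**Proposition 5.2 (One Attribute).** *For $d=1$ and $0\le t<1$, we have $\omega_t(\gamma)\le2\sqrt\gamma+2\gamma$.*

For instance, an advantage of at most $10^{-4}$ for estimating a salary within one tolerance gives an advantage of at most $0.0202$ within every smaller tolerance, under any salary distribution.

The square root cannot be avoided. It is attained by releasing the fractional part of a slowly varying attribute.

**Proposition 5.3 (Optimality).** *For the maximum norm, every $d$ and every $0\le t<1$, we have $\omega_t(\gamma)\ge(1-t-o(1))\sqrt{2\gamma}$ as $\gamma\to0$. Moreover, $\omega_0(1/d)\ge1/12$ for $d\ge2$, so the constant in Theorem 5.1 must depend on $d$.*

## 6 Failure of Transfer for All Other Norms

**Theorem 6.1 (No Transfer).** *Suppose that $K$ is not a parallelotope, and let $t>0$, $t\ne1$. There is $c=c(K,t)>0$ with the following property. For all $\eta,\varepsilon,\gamma>0$, some prior with a density and some $\varepsilon$-DP mechanism with a one-bit output satisfy*

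$$U(\eta)\le\gamma\qquad\text{and}\qquad U(t\eta)\ge c\tanh(\varepsilon/2).$$

Thus a mechanism can look arbitrarily safe at one threshold while reaching, at the other, a fixed fraction of the DP bound $\tanh(\varepsilon/2)$.

The proof has three parts. By duality, transfer would allow $1_{tK}$ to be approximated uniformly by superpositions of translates of $1_K$. Next, taking jumps across the boundary preserves this approximation, and repeated jumps produce finitely supported functions. Finally, because convolution is commutative, all these functions must be proportional. Only a parallelotope has so little variety in its corners. In particular, curvature is not needed for failure: hexagons fail too.

## 7 U-ReRo under Euclidean Error

Thresholds on the mean squared error define Euclidean balls. In this case we can measure the failure exactly.

**Theorem 7.1 (An Isolated Threshold).** *Consider the Euclidean norm with $d\ge2$. For all $\gamma,\lambda>0$, some prior and deterministic mechanism satisfy*

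$$U(1)\ge\tfrac12-\gamma\qquad\text{and}\qquad U(\eta)\le\gamma\quad\text{whenever }|\eta-1|\ge\lambda .$$

*The constant $1/2$ is optimal: every prior and mechanism satisfy $U(1)\le\frac12+\liminf_{\eta\to\infty}U(\eta)$.*

In the example, the record lies on one of many nearly coincident unit spheres, and the mechanism reveals which one. Only balls of almost the same radius can tell them apart. Consequently, guarantees on a fixed finite grid of thresholds do not control any positive threshold outside it.

Perfect reconstruction behaves differently.

**Theorem 7.2 (Perfect Reconstruction Is Covered).** *For the Euclidean norm and every $\eta>0$,*

$$U(0)\le\sqrt{2U(\eta)+1/d}.$$

*Moreover, $\omega_0(\gamma)\to0$ as $\gamma\to0$, uniformly in $d$.*

The reduction samples a candidate from the posterior and moves it by exactly $\eta$ in a random direction. A correct candidate remains successful with certainty. Any other candidate succeeds with probability at most $1/2$.

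## 8 Discussion and Future Work

Our results do not affect calibration through the monotone DP bound of [8]. They concern guarantees obtained by evaluating a particular mechanism at a particular threshold, as in exact calibration or auditing. With per-attribute tolerances, one such evaluation covers all stricter thresholds, at a square-root cost that also depends on the dimension. With any other norm, a claim about all reconstructions of error at most $\eta$ should bound $\sup_{\eta'\le\eta}U(\eta')$ directly.

There are limits to these conclusions. The positive results need a guarantee against guesses anywhere in $\mathbb R^d$, including outside the support of the prior. The negative results use specially constructed priors, and the constant in Theorem 6.1 is not explicit. We have not determined whether the subpolynomial factor in Theorem 5.1 is needed for $d\ge2$. We also leave open the ratio $t=0$ for norms whose unit ball is neither a parallelotope nor an ellipsoid.

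## 9 Conclusion

Removing the population baseline makes a reconstruction guarantee specific to its error threshold. We showed that, up to a change of basis, the maximum norm is the only norm for which the guarantee extends to other positive thresholds, and that the optimal exponent at stricter thresholds is $1/2$. For Euclidean error, an isolated threshold can conceal an advantage of $1/2$, although protection against perfect reconstruction is always inherited.

## A Appendix of Proofs

### A.1 The Maximum Norm

A *box* is a product of bounded intervals of any type, possibly degenerate or empty. It is *half-open* if all its factors have the form $[a,b)$. For the upper bounds we take $\eta=1/2$, so that balls are unit cubes.

**Lemma A.1.** *Suppose that $\mathbb E\sup_I\nu_\theta(I)\le\Psi$ whenever the mechanism has finitely many outputs and $U(1/2)\le\gamma$, where $I$ ranges over half-open boxes with sides at most $1$. Then $\omega_t(\gamma)\le(\lfloor t\rfloor+1)^d\Psi$.*

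*Proof.* Take any mechanism with $U(1/2)\le\gamma$ and any attack $A$. Choose finite-valued maps $A_m$ with $\|A_m-A\|_\infty\le1/m$ wherever $\|A\|_\infty\le m$. The mechanism that releases $A_m(\theta)$ also has $U(1/2)\le\gamma$. For large $m$, the box

$$A_m(\theta)+[-t/2-2/m,\;t/2+2/m)^d$$

splits into at most $(\lfloor t\rfloor+1)^d$ half-open boxes with sides at most $1$. So its probabilities of containing $Z$ and $Z'$ have difference at most $(\lfloor t\rfloor+1)^d\Psi$. Its indicator converges pointwise to that of $B(A(\theta),t/2)$, and dominated convergence finishes the proof. □

In the next two upper bounds we therefore assume finitely many outputs. Write $\nu=\nu_\theta$ and $g=\sup_c\nu(B(c,1/2))$. Then $\mathbb Eg\le\gamma$, and $g\ge0$ by letting $c\to\infty$. The indicator of a half-open unit cube $Q'$ is a pointwise limit of indicators of closed unit cubes. Together with $\mathbb E\nu=0$, this gives, for every fixed such $Q'$,

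$$\nu(Q')\le g,\qquad \mathbb E|\nu(Q')|=2\,\mathbb E\,\nu(Q')_+\le2\gamma. \tag{3}$$

**Lemma A.2.** *Let $\mu$ be a measure on $Q=[0,1)^d$ of mass $m\le1$. Let $0<\tau<1$, $\ell=\lceil\log_2(1/\tau)\rceil$ and $L=(4\ell)^d$. There is a family of at most $Lm/\tau$ boxes such that every box in $Q$ is a disjoint union of at most $L$ members and a set of measure at most $2L\tau$.*

*Proof.* Build a tree of intervals for the first marginal of $\mu$, with root $[0,1)$. Split each non-singleton node of mass greater than $\tau$ into a median point and the two intervals on either side of it. These two intervals have at most half the mass of their parent, so the depth is at most $\ell$. Put $q=4\ell$. The masses of all nodes sum to at most $qm$.

Given an interval, at most two nodes of each depth meet it without being contained in it. The interval is therefore a disjoint union of at most $q$ nodes and parts of at most two leaves, each of mass at most $\tau$.

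For every node $J$, repeat the construction on the remaining coordinates with the measure $\mu(J\times\cdot)$. By induction, the resulting boxes have total mass at most $q^dm$. Every box is a disjoint union of at most $q^d$ of them and a remainder of mass at most $E_d\tau$, where $E_0=0$ and $E_d=2+qE_{d-1}\le q^d$. Finally, discard all members of mass at most $\tau$. □

**Proof of Theorem 5.1.** Put $\tau=\sqrt\gamma$, take $L$ from Lemma A.2, and fix an integer $b\ge2$. For $j\in\mathbb N_0^d$, a *$j$-block* is a set

$$R=\prod_i\big(b^{j_i}k_i+\{0,\dots,b^{j_i}-1\}\big),\qquad k\in\mathbb Z^d.$$

It has $b^{|j|}$ elements, where $|j|=\sum_i j_i$. For $I\subseteq Q$, let

$$\nu_R(I)=\frac1{|R|}\sum_{k\in R}\nu(k+I),$$

and define $\pi_R$ in the same way. Then $\nu_R\ge-\pi_R$, and the masses $\pi_R(Q)$ of the $j$-blocks sum to $b^{-|j|}$.

Let $Y_j$ be the supremum of $-\nu_R(I)$ over $j$-blocks $R$ and boxes $I\subseteq Q$. Thus $0\le Y_j\le b^{-|j|}$. Since $\nu_R(Q)\le g$ and $Q\setminus I$ is a disjoint union of at most $2d$ boxes,

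$$|\nu_R(I)|\le g+2dY_j. \tag{4}$$

*Mixed differences.* For $S\subseteq\{1,\dots,d\}$, let $R^S$ be the $(j+1_S)$-block containing $R$. Set

$$\Delta_R(I)=\sum_S(-1)^{|S|}\nu_{R^S}(I).$$

For $I=\prod_iI_i$, this equals $\int\prod_i\psi_i(x_i)\,d\nu(x)$. Here $\psi_i$ is the average of $1_{k+I_i}-1_{k'+I_i}$ over $k$ in the $i$-th side of $R$ and $k'$ in the $i$-th side of $R^{\{i\}}$. For $I_i=[\alpha,\beta)$ and $k<k'$,

$$1_{k+I_i}-1_{k'+I_i}=1_{[k+\alpha,\,k'+\alpha)}-1_{[k+\beta,\,k'+\beta)}.$$

Hence $\psi_i$ is a combination of indicators of half-open unit intervals whose absolute coefficients sum to at most $2b^{j_i+1}$. By (3),

$$\mathbb E|\Delta_R(I)|\le2^{d+1}b^{|j|+d}\gamma. \tag{5}$$

This extends from half-open boxes to all fixed boxes by pointwise limits.

*Recursion.* Let $\mathcal F_R$ be the family that Lemma A.2 gives for $\pi_R$. Over all $j$-blocks, these families have at most $Lb^{-|j|}/\tau$ members in total. Decompose an arbitrary box by the lemma. On the remainder, use $\nu_R\ge-\pi_R$. On each member $I$, use

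$$-\nu_R(I)\le|\Delta_R(I)|+\sum_{S\ne\emptyset}|\nu_{R^S}(I)|.$$

With (4), we obtain

$$Y_j\le2L\tau+\sum_R\sum_{I\in\mathcal F_R}|\Delta_R(I)|+L\sum_{S\ne\emptyset}\big(g+2dY_{j+1_S}\big).$$

Take expectations and apply (5). The factor $b^{|j|}$ cancels against the number of members. With $y_h=\sup_{|j|\ge h}\mathbb EY_j$ and $\Lambda=d\,2^{d+2}L$, the result is

$$y_h\le\Lambda\big(b^d\sqrt\gamma+y_{h+1}\big).$$

For an integer $r\ge1$, choose $b=\lceil\gamma^{-1/(2r)}\rceil$. Then $y_r\le\sqrt\gamma$, and $r$ steps of the recursion give

$$y_0\le(2\Lambda)^rb^d\sqrt\gamma\le(2\Lambda)^r\,2^d\,\gamma^{1/2-d/(2r)}.$$

A half-open box with sides at most $1$ meets at most $2^d$ cells $k+Q$. By (4) with $j=0$, Lemma A.1 applies with $\Psi=2^d(\gamma+2dy_0)$. Put $u=\ln(1/\gamma)$ and $r=\lceil\sqrt{u/\ln u}\,\rceil$. Since $\ln\Lambda=O_d(\ln u)$, the theorem follows. □

**Proof of Proposition 5.2.** Let $F(x)=\nu((-\infty,x))$, so that $F(x+1)\le F(x)+g$ by (3). For $k\in\mathbb Z$, put $p_k=\pi([k,k+1))$ and $e_k=g-\nu([k,k+1))$. Then $e_k\ge0$ and $\mathbb Ee_k\le\gamma$. Define

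$$u_k=\sup_{x\in[k,k+1]}\big(F(x)-F(k+1)\big),\qquad v_k=\sup_{x\in[k,k+1]}\big(F(k)-F(x)\big).$$

Both lie in $[0,p_k]$, because $\nu\ge-\pi$. Shifting $x$ by one gives $u_k\le u_{k-1}+e_k$ and $v_k\le v_{k+1}+e_k$. Therefore

$$u_k^2-u_{k-1}^2\le2u_k(u_k-u_{k-1})\le2p_ke_k,\qquad v_k^2-v_{k+1}^2\le2p_ke_k.$$

Sum the first inequality over indices at most $k$ and the second over indices greater than $k$. This gives $u_k^2+v_{k+1}^2\le2\sum_jp_je_j$.

Now let $0\le b-a\le1$ and $k=\lfloor a\rfloor$. We have $F(a)\ge F(a+1)-g\ge F(k+1)-v_{k+1}-g$. One of $b$ and $b-1$ lies in $[k,k+1]$, so $F(b)\le F(k+1)+u_k+g$. Hence

$$\nu([a,b))\le2g+u_k+v_{k+1}\le2g+2\Big(\sum_jp_je_j\Big)^{1/2}.$$

Jensen's inequality and Lemma A.1 complete the proof. □

**Proof of Proposition 5.3.** For the first claim it suffices to treat $d=1$, since the prior can be placed on a coordinate axis. For an integer $N\ge2$, let $Z$ have density $\rho(x)=N^{-1}(1-|x|/N)_+$, and release $\theta=Z\bmod1$. Since $\sum_k\rho(\theta+k)=1$, the posterior gives mass $\rho(x)$ to each $x\in\theta+\mathbb Z$.

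Take $2\eta=1-N^{-2}$. A ball $B$ of radius $\eta$ contains at most one such point. If it contains none, then $\nu_\theta(B)\le0$. If it contains $x$, then, as $\rho$ is $N^{-2}$-Lipschitz,

$$\nu_\theta(B)\le(1-2\eta)\rho(x)+N^{-2}\int_B|y-x|\,dy\le N^{-3}+\tfrac12N^{-2}.$$

Guessing the point of $\theta+\mathbb Z$ nearest to $0$ gives $U(t\eta)\ge(1-t)/N-\frac12N^{-2}$. Choose the least $N$ with $N^{-3}+\frac12N^{-2}\le\gamma$.

For the second claim, let $\mu_j$ be the law of a vector in which $j$ uniformly chosen distinct coordinates are independent and uniform on $[-1,1]$, and the others are zero. Let $P_0=\frac13\mu_0+\frac23\mu_2$ and $P_1=\mu_1$. These laws are mutually singular. Take the prior $(P_0+P_1)/2$ and release the index of the component, so that $\nu_\theta=\pm(P_0-P_1)/2$.

A unit cube containing $0$ has mass $1/2$ under both laws. Any other unit cube forces some fixed coordinate to be nonzero, so it has mass at most $2/d$ under both. Hence $U(1/2)\le1/d$. Guessing $0$ on output $0$, and a remote point otherwise, gives $U(0)\ge1/12$. □

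### A.2 All Other Norms

We take $\eta=1$ and fix $t>0$ with $t\ne1$.

**Lemma A.3 (Duality).** *If the conclusion of Theorem 6.1 fails for $K$ and $t$, then for each $\delta>0$ there is a finite signed measure $\sigma_\delta$ with*

$$|1_K(x/t)-(\sigma_\delta*1_K)(x)|\le\delta\quad\text{for almost every }x. \tag{6}$$

*Proof.* Suppose first that there is $\delta>0$ such that, for every $\gamma>0$, some $\phi\in L^1$ satisfies

$$\|\phi\|_1\le1,\qquad\|\phi*1_K\|_\infty\le\gamma,\qquad\int_{tK}\phi>\delta.$$

Truncate $\phi$ to a large ball containing $tK$. Complete $\phi_+$ and $\phi_-$ to probability densities by spreading the missing masses uniformly over two very large, disjoint, remote balls. This gives mutually singular, compactly supported laws $P_0,P_1$ with $\sup_c|(P_0-P_1)(c+K)|\le3\gamma$ and $(P_0-P_1)(tK)>\delta$.

Take the prior $(P_0+P_1)/2$. The index of the component is a function of the record. Release it, flipped with probability $1/(1+e^\varepsilon)$. This mechanism is $\varepsilon$-DP, its two outputs are equally likely, and

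$$\nu_\theta=\pm\tfrac12\tanh(\varepsilon/2)(P_0-P_1).$$

So $U(1)\le3\gamma/2$. Guessing $0$ on one output and a remote point on the other gives $U(t)\ge(\delta/4)\tanh(\varepsilon/2)$. This is the conclusion of Theorem 6.1.

If that conclusion fails, then by homogeneity every $\delta>0$ has a $\gamma>0$ with

$$\Big|\int_{tK}\phi\Big|\le\delta\|\phi\|_1+\frac\delta\gamma\|\phi*1_K\|_\infty\qquad(\phi\in L^1).$$

Apply the Hahn–Banach theorem to the subspace $\{(\phi,\phi*1_K)\}$ of $L^1\oplus C_0$. By the Riesz representation theorems and $K=-K$, there are a function $e$ with $\|e\|_\infty\le\delta$ and a finite signed measure $\sigma_\delta$ such that $1_{tK}=e+\sigma_\delta*1_K$ almost everywhere. □

From now on we assume (6), and our aim is to show that $K$ is a parallelotope. Let $\mathcal D$ be the space of bounded Borel functions $f$ for which there is a constant $C_f$ with

$$|f(x/t)-(\sigma_\delta*f)(x)|\le C_f\,\delta\quad\text{for all }x\text{ and all }\delta>0. \tag{7}$$

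**Lemma A.4.** *Any two nonzero finitely supported members of $\mathcal D$ are proportional.*

*Proof.* Let $f_1,f_2$ be such members. The sum $\sum_yf_2(y)(\sigma_\delta*f_1)(x-y)$ is symmetric in $f_1$ and $f_2$. Applying (7) and letting $\delta\to0$ gives

$$\sum_yf_2(y)f_1\big((x-y)/t\big)=\sum_yf_1(y)f_2\big((x-y)/t\big)\quad\text{for all }x.$$

Choose $\xi$ such that $\langle\xi,\cdot\rangle$ is injective on the union of the supports. Put $\Phi_i(s)=\sum_yf_i(y)e^{s\langle\xi,y\rangle}$, which is a nonzero entire function. Multiplying the identity by $e^{s\langle\xi,x\rangle}$ and summing over $x$ gives $\Phi_2(s)\Phi_1(ts)=\Phi_1(s)\Phi_2(ts)$.

The Laurent coefficients of $\Phi_1/\Phi_2$ at $0$ therefore satisfy $c_k(t^k-1)=0$. So the quotient is constant. Distinct exponentials are linearly independent, and hence $f_1$ is a multiple of $f_2$. □

Let $\Sigma$ be the common finite support of these functions, with $\Sigma=\emptyset$ if there are none.

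*Operations that preserve $\mathcal D$.* Let $\lambda$ be a finite signed measure and $f\in\mathcal D$. Suppose that

$$\lim_{r\downarrow0}\int f(x+ry)\,d\lambda(y)$$

exists for every $x$. Integrating (7) and using dominated convergence shows that the limit belongs to $\mathcal D$, with constant $C_f\|\lambda\|$. If $\lambda$ has a density on $\mathbb R^d$, it is enough that $f$ satisfy (7) almost everywhere. Bounded pointwise limits of members with a common constant also belong to $\mathcal D$. We use three instances.

1. By (6), the function $f_K(x)=\lim_{r\downarrow0}\mathbb E\,1_K(x+rX)$, with $X$ uniform in the Euclidean unit ball, belongs to $\mathcal D$. It equals $1$ in the interior of $K$ and $0$ outside $K$.
2. For a vector $w$, let $D_wf(x)=f(x)-\lim_{r\downarrow0}f(x+rw)$.
3. Let $W$ be a subspace, $u\in W$ a unit vector, and $H=W\cap u^\perp$. Take $Y$ uniform in the unit ball of $H$ and, independently, $\zeta$ uniform on $(0,1)$. The *jump* of $f$ is
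$$J_{W,u}f(x)=\lim_{s\downarrow0}\lim_{r\downarrow0}\mathbb E\big[f(x+r(Y+s\zeta u))-f(x+r(Y-s\zeta u))\big].$$

The last two operations preserve $\mathcal D$ whenever their limits exist everywhere. Both are local. The jump is unchanged if $f$ is modified on a set that is null in every translate of $W$.

Call a function *polyhedral* if it is a finite linear combination of indicators of compact polytopes. Call a compact convex set $G$ a *component* of $f$ if $f$ is a nonzero constant on the relative interior of $G$ and vanishes on $N\setminus G$ for some neighborhood $N$ of $G$. We write $\operatorname{dir}G=\operatorname{span}(G-G)$. A relative boundary point of $G$ is *smooth* if $G$ has only one supporting hyperplane there within its affine hull.

**Lemma A.5.** *(a) If $f$ is polyhedral, then $D_wf$ and $J_{W,u}f$ exist and are polyhedral. If $K$ is a polytope, then $f_K$ is polyhedral.*

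*(b) Let $G$ be compact and convex. If $W\not\subseteq\operatorname{dir}G$, then $J_{W,u}1_G=0$. If $W=\operatorname{dir}G$, then $J_{W,u}1_G$ exists and vanishes outside the two disjoint faces on which $\langle u,\cdot\rangle$ is extremal. For each such face $F$:*

- *either $F$ is a component of the jump, or the jump vanishes on $F$;*
- *$F$ is a component if it contains a smooth point of $G$;*
- *if $F$ is a polytope, the restriction of the jump to $F$ is polyhedral;*
- *if $G$ is a polytope, $F$ is a component exactly when it is a facet.*

*Proof.* For $x\in G$, let $T_x=\bigcup_{r>0}(G-x)/r$. By convexity, $1_G(x+ry)\to1_{T_x}(y)$ as $r\downarrow0$. If $x$ is in the relative interior of a face and $x'$ is in that face, then $T_{x'}\subseteq T_x$, because $x$ is a convex combination of points of the face that gives positive weight to $x'$. In particular, $T_x$ is constant on the relative interior of each face.

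Put $T=T_x\cap W$. The jump of $1_G$ at $x$ is the limit, as $s\downarrow0$, of

$$\Pr[Y+s\zeta u\in T]-\Pr[Y-s\zeta u\in T].$$

There are three cases.

- If $T$ has empty interior in $W$, both terms vanish.
- If the interior of $T$ meets $H$, then $\partial T\cap H$ is the boundary of a convex subset of $H$, so it is null in $H$. Both terms have the same limit, and the jump is zero.
- Otherwise $T$ lies on one side of $H$, and one term vanishes. Interior points of $\overline T\cap H$, relative to $H$, enter $T$ when pushed slightly to that side. Points outside $\overline T$ do not. The jump is $\pm\Pr[Y\in\overline T]$, with the sign given by the side.

Thus all three operations, applied to the indicator of a polytope, give functions that vanish outside it and are constant on the relative interiors of its faces. Such functions are polyhedral, which proves (a).

For (b), if $W\not\subseteq\operatorname{dir}G$ we are always in the first case. If $W=\operatorname{dir}G$, the third case occurs exactly on the two extremal faces. On such a face $F$, the absolute value of the jump is constant and maximal on the relative interior. It equals $1$ at a smooth point, where $\overline T$ is a half-space. It is constant on the relative interior of each face of $F$. Finally, if $G$ is a polytope and $x$ is in the relative interior of $F$, then $\overline T\cap H=\operatorname{dir}F$. This has positive measure in $H$ exactly when $F$ is a facet. □

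**Lemma A.6.** *If $f\in\mathcal D$ is polyhedral and a polytope $F$ is a component of $f$, then every vertex of $F$ lies in $\Sigma$.*

*Proof.* Let $v$ be a vertex. If $\dim F\ge1$, take the jump with $W=\operatorname{dir}F$ and $u$ normal to a facet containing $v$. Near $F$, this jump is a nonzero multiple of $J_{W,u}1_F$. By Lemma A.5, we obtain a polyhedral member of $\mathcal D$ with that facet as a component. Repeating this, we may assume that $\{v\}$ is a component of $f$.

Write $f$ as a combination of indicators from a finite family $\mathcal C$ of polytopes that is closed under taking faces. Suppose that $P\in\mathcal C$ has maximal dimension and is not a point, and pick $0\ne w\in\operatorname{dir}P$. Then $D_w1_P$ is a combination of indicators of proper faces of $P$. For any other $P'\in\mathcal C$, the function $D_w1_{P'}$ involves only faces of $P'$, and $P$ is not among them.

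So $D_wf$ is a combination from $\mathcal C\setminus\{P\}$. It also agrees with $f$ near $v$. After finitely many steps only points remain, and we have a finitely supported member of $\mathcal D$ that is nonzero at $v$. □

**Proof of Theorem 6.1.** By Lemma A.3, it suffices to deduce from (6) that $K$ is a parallelotope.

*Step 1: $K$ is a polytope.* Suppose it is not. Consider all tuples $(f;G_0,G_1,\dots,G_m)$ with $m\ge1$ such that:

- the $G_j$ are pairwise disjoint compact sets, and $f\in\mathcal D$ vanishes outside their union;
- $f1_{G_0}$ is polyhedral;
- $G_1,\dots,G_m$ are components of $f$ and are not polytopes.

The tuple $(f_K;\emptyset,K)$ is one of them. Choose a tuple minimizing $k=\max_{j\ge1}\dim G_j$, let $G$ be one of the sets attaining this maximum, and put $W=\operatorname{dir}G$.

Let $x$ be a smooth point of $G$ with unit normal $u\in W$, and write $J=J_{W,u}$. For $j\ge1$, the relative boundary of $G_j$ is null in every translate of $W$. Hence $J(f1_{G_j})$ exists and is a multiple of $J1_{G_j}$, with a nonzero factor.

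By Lemma A.5, $Jf$ is the sum of a polyhedral function supported in $G_0$ and finitely many functions supported on disjoint components of dimension less than $k$. Those whose component is a polytope are polyhedral, and we add them to the polyhedral part. If any other component remained, we would have a tuple contradicting the minimality of $k$.

So $Jf$ is polyhedral, and the extremal face of $G$ containing $x$ is both a component and a polytope. By Lemma A.6, $x\in\operatorname{conv}(\Sigma\cap G)$. Smooth points are dense in the relative boundary of a compact convex set [15, Section 2.2], and $\Sigma$ is finite. Therefore $G=\operatorname{conv}(\Sigma\cap G)$ is a polytope, a contradiction.

*Step 2: $K$ is a parallelotope.* By Lemma A.6 applied to $f_K$, all vertices of $K$ lie in $\Sigma$. Let $F$ be any facet, and choose a chain of faces

$$K=F_d\supset F_{d-1}=F\supset\dots\supset F_0,\qquad\dim F_i=i.$$

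Starting from $f_K$, take for $i=d,\dots,1$ the jump with $W=\operatorname{dir}F_i$ and $u$ normal to $F_{i-1}$. By Lemma A.5, after $d-i$ jumps the function is supported on disjoint components that are $i$-dimensional faces of $K$ parallel to $F_i$, and $F_i$ is one of them. The next jump replaces each component by at most two of its facets.

The final function is nonzero and finitely supported. Its support is therefore $\Sigma$, which contains every vertex of $K$. A component replaced by fewer than two facets would lose a vertex, so this never happens. Consequently, $K$ has exactly $2^d$ vertices. The first jump shows that they all lie in $F\cup(-F)$.

Choose $d$ facets $K\cap\{\varphi_i=1\}$ whose linear functionals $\varphi_1,\dots,\varphi_d$ are linearly independent. The isomorphism $(\varphi_1,\dots,\varphi_d)$ maps the $2^d$ vertices into $\{-1,1\}^d$, and hence onto it. So it maps $K$ onto $[-1,1]^d$. □

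### A.3 Euclidean Error

Let $V$ be uniform on the unit sphere, with law $\mu$. Expanding $\|x-V\|^2$ gives

$$\mu(B(x,1))=\Pr[V_1\ge\|x\|/2]\le\tfrac12\qquad(x\ne0). \tag{8}$$

**Proof of Theorem 7.1.** Choose $m\ge1/\gamma$ distinct points $c_1,\dots,c_m$ of norm at most $\rho$. Let $Z=c_\theta+V$, with $\theta$ uniform and independent of $V$. Distinct spheres intersect in null sets, so $\theta$ is almost surely a function of $Z$. The mechanism releases it. Guessing $c_\theta$ always succeeds at threshold $1$, and by (8) its baseline is at most $1/m+1/2$. Thus $U(1)\ge1/2-\gamma$.

For any ball $B$,

$$\nu_\theta(B)=\frac1m\sum_j\big(\mu(B-c_\theta)-\mu(B-c_j)\big)\le\mu\{x:\operatorname{dist}(x,\partial B)\le\rho\}.$$

We claim that, for small $\rho$, the right side is at most $\gamma$ for all balls whose radius satisfies $|\eta-1|\ge\lambda$. Otherwise, take violating balls with $\rho\to0$. Along a subsequence, their boundaries converge on bounded sets to a point, a hyperplane, or a sphere of radius other than $1$. Every neighborhood of this limit has $\mu$-measure at least $\gamma$, and hence so does the limit. For $d\ge2$ all such sets are $\mu$-null, a contradiction.

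For optimality, take any prior, mechanism and attack. Let $c=A(\theta)$, and let $c'$ be an independent copy of $c$. Put $H=\{z:\|z-c\|<\|z-c'\|\}$. The advantage at threshold $1$ equals

$$\Pr[Z\in B(c,1)]-\Pr[Z\in B(c',1)]\le\Pr[Z\in H].$$

By symmetry, $\Pr[Z'\in H]\le1/2$. At threshold $\eta$, use the randomized attack that samples $c'$ and guesses

$$\frac{c+c'}2+\Big(\eta+\frac1\eta\Big)\frac{c-c'}{\|c-c'\|},$$

or a point at distance $2\eta$ from $c$ if $c=c'$. As $\eta\to\infty$, the indicator of its success ball converges pointwise to $1_H$. Hence $\liminf U(\eta)\ge\Pr[Z\in H]-1/2$. □

**Proof of Theorem 7.2.** For $d=1$ the inequality is trivial, and transfer follows from Proposition 5.2. Let $d\ge2$, $\eta=1$ and $U(1)\le\gamma$. For a bounded Borel function $h$, put

$$\mathcal E(h)=\mathbb E\iint h(x-y)\,d\nu_\theta(x)\,d\nu_\theta(y).$$

Since $\mathbb E\nu_\theta=0$, this also equals both

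$$\mathbb E\iint h(x-y)\,d\nu_\theta(x)\,d\pi_\theta(y)\quad\text{and}\quad\mathbb E\iint h(x-y)\,d\pi_\theta\,d\pi_\theta-\iint h(x-y)\,d\pi\,d\pi. \tag{9}$$

Let $X$ be uniform in $K$. Define $h_X(x)=\Pr[\|x-X\|\le1]$, and define $h_V$ likewise. By (9), the attack that adds $X$ to a posterior sample has advantage $\mathcal E(h_X)$, and similarly for $V$. Since $h_X=1_K*1_K/|K|$, where $|K|$ is the volume, we obtain

$$0\le\mathcal E(h_X)=\frac1{|K|}\,\mathbb E\int\nu_\theta(c+K)^2\,dc\le\gamma,\qquad\mathcal E(h_V)\le\gamma. \tag{10}$$

By (8), $h_V=\frac121_{\{0\}}+k$, where $k(x)=\Pr[V_1\ge\|x\|/2]$ is continuous and compactly supported. The intersection of two unit balls consists of two equal caps, so $h_X(x)=2\Pr[X_1\ge\|x\|/2]$.

For $s>0$, polar coordinates give

$$s^{-d}\Pr[X_1\ge s]=d\int_s^\infty y^{-d-1}\Pr[V_1\ge y]\,dy.$$

Differentiating yields $\Pr[V_1\ge s]=\Pr[X_1\ge s]+s\,p(s)/d$, where $p$ is the density of $X_1$. As $p$ is even and nonincreasing on $[0,\infty)$, we have $s\,p(s)\le1/2$. Thus $k=\frac12h_X+e$ with $0\le e\le1/(2d)$, and $\mathcal E(e)\ge-1/(2d)$ by (9). Now (10) gives

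$$\gamma\ge\mathcal E(h_V)\ge\frac12\,\mathbb E\sum_z\nu_\theta(\{z\})^2-\frac1{2d}.$$

By (1) and the Cauchy–Schwarz inequality, $U(0)^2\le2\gamma+1/d$.

It remains to prove transfer for each fixed $d$, since the inequality just proved then makes it uniform in $d$. The functions $\phi*1_K$ with $\phi\in L^2$ are dense in $C_0$. Indeed, a finite signed measure $\sigma$ annihilating them satisfies $\widehat\sigma\,\widehat{1_K}=0$, and the analytic function $\widehat{1_K}$ is nonzero on a dense set.

Given $\delta>0$, choose $\phi\in L^2$ with $\|k-\phi*1_K\|_\infty\le\delta$. Adding $V$ to the guess of any attack $A$ gives

$$\tfrac12\,\mathbb E\,\nu_\theta(\{A(\theta)\})+\mathbb E\int k(x-A(\theta))\,d\nu_\theta(x)\le\gamma.$$

By the Cauchy–Schwarz inequality and (10), the second term has absolute value at most $2\delta+\|\phi\|_2\sqrt{|K|\gamma}$. The function $\phi$ does not depend on the prior or the mechanism. Hence $\limsup_{\gamma\to0}\omega_0(\gamma)\le4\delta$, and $\delta$ was arbitrary. □
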